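# Identification versus regret under arbitrary feedback: memory and horizon bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the memory needed to identify a good action with the memory needed to minimize regret against an oblivious adversary. Our results hold for every repeated game, with arbitrary action sets and arbitrary feedback.

We first show that, in the long run, the two tasks need essentially the same memory. Any $\sigma$-bit learner that identifies an $\varepsilon$-optimal action from $n$ **i.i.d.** rounds can be turned into a finite automaton with $3\sigma+O(\log(n/\gamma))$ bits whose long-run average regret on **every** sequence is at most $\varepsilon+\gamma$. As a consequence, stochastic identification, lookahead identification and adversarial regret minimization all reduce to one another within this memory bound.

The automaton needs a number of rounds that is doubly exponential in its memory, and we prove that this is unavoidable. We construct games in which lookahead identification takes $O(\log m)$ bits and $\mathrm{poly}(m)$ rounds, while every $m$-bit learner has nearly maximal regret for $2^m$ rounds. With $\mathrm{poly}(m)$ bits, the same games admit small regret after $\mathrm{poly}(m)$ rounds. Thus identification with a freely chosen window never needs substantially more memory than regret minimization, and it can need exponentially less.

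## 1 Introduction

In a repeated game, a learner plays an action in each round, collects a reward that depends on an outcome chosen by the environment, and sees some feedback. Prediction with experts, multi-armed bandits and partial monitoring are all of this form. The learner may aim at *regret minimization*, where every round counts. It may instead aim at *identification*, where it explores for free and is judged on one recommendation.

Identification is usually studied for i.i.d. outcomes. Brukhim, Cesa-Bianchi and Ciliberto (2026) extended it to adversarial bandits through *lookahead identification*, in which the learner picks a future window and commits to an arm for it. They proved that $\Omega(K)$ bits of memory are needed for $K$ arms when the window covers a constant fraction of the horizon. They also showed that sublinear regret needs only poly-logarithmic memory, and they interpret the two facts as a separation between the tasks.

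This raises a question that makes sense in every game: *how does the memory needed for identification compare with the memory needed for regret?* We answer it when the learner is free to choose its window.

**Equal memory in the long run.** Our first result (Theorem 3) is a black-box reduction from the weakest of these tasks, identification under i.i.d. outcomes, to adversarial regret minimization. It multiplies the memory by three, up to a logarithmic additive term. The resulting learner is a finite automaton: it has no clock, and its memory does not grow with the horizon. It needs no reward estimates, and it may never see a reward. Together with simple reductions in the other directions, this makes the three tasks equivalent in memory (Corollary 7).

**The price is doubly exponential time.** For a $\sigma$-bit identifier with horizon $n$, and an allowed loss $\gamma$ in accuracy, write
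$$\kappa=\sigma+\log_2(n/\gamma).$$
The automaton uses $O(\kappa)$ bits, but its guarantee takes effect only after $2^{2^{O(\kappa)}}$ rounds. Our second result (Theorem 9) shows that this is necessary. The lower bound holds at constant accuracy, even when we are given a lookahead identifier, and even if the regret minimizer may use exponentially more memory than the identifier. A lookahead identifier can also be converted in $2^{O(\kappa)}$ rounds using $2^{O(\kappa)}$ bits (Proposition 8). Up to constants in the exponents, no conversion improves on these two (Table 1).

| Given | Obtained | Memory (bits) | Rounds | Result |
|---|---|---|---|---|
| regret minimizer | lookahead identifier | $\sigma+O(\log\frac1\gamma)$ | $n^{\lceil1/\gamma\rceil}$ | Proposition 6 |
| stochastic or lookahead identifier | regret minimizer | $O(\kappa)$ | $2^{2^{O(\kappa)}}$ | Theorem 3 |
| lookahead identifier | regret minimizer | $2^{O(\kappa)}$ | $2^{O(\kappa)}$ | Proposition 8 |
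| lookahead identifier | **impossible** in general | $2^{c\kappa}$ | $2^{2^{c\kappa}}$ | Theorem 9 |

**Table 1: Summary of results.** The given learner has $\sigma$ bits and horizon $n$. Each conversion loses $O(\gamma)$ in error or average regret. In the last row the accuracy is constant, and $c>0$ depends only on it.

### 1.1 Prior work

**Lookahead and selective prediction.** Drucker (2013) showed that the mean of an arbitrary bounded sequence can be predicted on a window of random scale. Qiao and Valiant (2019, 2021) developed this into selective learning, the full-information form of lookahead identification. Our reduction from regret to lookahead follows the analysis of their hybrid exponential weights algorithm, combined with the standard device of sampling one round per block (see Blum and Mansour, 2007). Feige, Koren and Tennenholtz (2014) used local repetition at a random scale to compete with stateful policies, and noted its connection to Parseval's identity. Lemma 4 is a translation-invariant estimate of the same kind. The new step is to apply it to the transition probabilities of an arbitrary learner.

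**Memory-bounded online learning.** For experts, Srinivas et al. (2022) determined the memory–regret trade-off for i.i.d. losses. Following Peng and Zhang (2023), Peng and Rubinstein (2023) matched it against oblivious adversaries. For bandits with poly-logarithmic memory, the bounds of Braverman et al. (2026) and Brukhim et al. (2026) were improved to $\tilde O(\sqrt{KT})$ by Xing et al. (2026). These algorithms rely on observed rewards, and their memory grows with $T$. Remark 5 explains what they imply in our setting.

**Stochastic versus adversarial outcomes.** Without memory limits, the two regimes are known to be closely related under general feedback (Rustichini, 1999; Foster et al., 2022). Lehrer and Solan (2009) showed that finite automata suffice for Blackwell approachability of convex sets. We know of no earlier reduction that preserves the memory of a given learner in every game, nor of a lower bound on the time such a reduction needs.

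## 2 From identification to regret with bounded memory

**Definition 1 (Games and learners).** A game consists of an action set $A$, a comparator class $B\subseteq A$, an outcome set $Z$, a reward function $r:A\times Z\to[0,1]$, and feedback distributions $\Phi(a,z)$. In round $t$ the learner plays $a_t$, earns $r(a_t,z_t)$, and observes only a fresh sample from $\Phi(a_t,z_t)$.

A *$\sigma$-bit learner* carries one of at most $2^\sigma$ states from each round to the next. Within a round it may read the round number, toss coins and compute without restriction. Any recommendation is drawn from a distribution determined by its state and the round number. An *automaton* is a learner that never reads the round number.

Initial coin tosses can be made in the first round, so we may take the initial state to be fixed. We assume throughout that the expectations involved are defined. We extend $r$ linearly to distributions, and write $r(a,I)=\frac1{|I|}\sum_{t\in I}r(a,z_t)$ for a set $I$ of rounds. We always take $\varepsilon\in[0,1]$ and $\gamma\in(0,1/2]$.

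**Definition 2 (The three tasks).**

* A *stochastic identifier* with horizon $n$ and error $\varepsilon$ plays $n$ rounds and recommends $\hat a$. For every finitely supported $\mu$, if the outcomes are i.i.d. from $\mu$, then
$$\sup_{b\in B}r(b,\mu)-\mathbb E\,r(\hat a,\mu)\le\varepsilon.$$
* A *lookahead identifier* with horizon $n$ and error $\varepsilon$ stops after $t_0\ge0$ rounds, possibly adaptively. It then outputs an action $\hat a$ and a nonempty window $J=\{t_0+1,\dots,t_0+w\}\subseteq[n]$. For every fixed outcome sequence,
$$\mathbb E\Big[\sup_{b\in B}r(b,J)-r(\hat a,J)\Big]\le\varepsilon.$$
* On a fixed outcome sequence, the *regret* of a learner over an interval $I$ is
$$\mathrm{Reg}(I)=\sup_{b\in B}\mathbb E\sum_{t\in I}\big(r(b,z_t)-r(a_t,z_t)\big).$$
A *regret minimizer* with horizon $n$ and error $\varepsilon$ has $\mathrm{Reg}([n])\le\varepsilon n$ on every sequence.

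Let $\mathcal A$ be a stochastic identifier with $W\le 2^\sigma$ states and initial state $s_0$. Let $\pi_s$ be the distribution of its recommendation when its final state is $s$. Algorithm 1 runs $\mathcal A$ on rounds sampled at a random rate, follows its recommendation for a much longer period, and starts over. It stores only the exponent of the sampling rate, so it can operate on time scales that are doubly exponential in its memory.

---

**Algorithm 1: Explore and commit at a random rate**

**Given:** $\mathcal A$ and $\gamma$. Set $M=\lceil 2n/\gamma\rceil$ and $H=\lceil1600M^2n^3W^2/\gamma^2\rceil$.

Draw $j$ uniformly from $[H]$, and set $k=0$ and $s=s_0$. In every round:

1. Declare the round a *tick* with probability $2^{-j}$.
2. If $k<n$ and the round is a tick, play round $k+1$ of $\mathcal A$ from state $s$, and update $s$.
3. If $k<n$ and the round is not a tick, play a default action.
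4. If $k\ge n$, play an action drawn from $\pi_s$.
5. If the round is a tick, increase $k$ by one. If now $k=M$, reset $k=0$ and $s=s_0$.

---

**Theorem 3 (Memory-preserving reduction).** *In any game, let $\mathcal A$ be a $\sigma$-bit stochastic identifier with horizon $n$ and error $\varepsilon$. Then Algorithm 1 is an automaton with $3\sigma+O(\log(n/\gamma))$ bits. On every outcome sequence and every interval $I$,*
$$\mathrm{Reg}(I)\le(\varepsilon+\gamma)|I|+4^H,\qquad H=O(4^\sigma n^5/\gamma^4).$$

The proof shows that, for most rates, the outcomes at consecutive ticks look i.i.d. *to $\mathcal A$*. They need not be close to i.i.d. in any other sense. We start with the estimate behind this. Let $G_j$ be geometric on $\{1,2,\dots\}$ with parameter $2^{-j}$, and let $\|\cdot\|$ denote the Euclidean norm.

**Lemma 4.** *Let $F:\mathbb Z\to\mathbb R^D$ satisfy $\|F(t)\|\le R$, and suppose that it takes a single value outside $[T]$. Let $g_j(t)=\mathbb E F(t+G_j)$. Then, for every $H$,*
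$$\frac1H\sum_{j=1}^H\sum_{t=1}^T\mathbb E\|g_j(t+G_j)-g_j(t)\|\le\frac{7RT}{\sqrt H}.$$

**Proof.** Subtracting a constant, we may assume that $F$ vanishes outside $[T]$ and that $\sum_t\|F(t)\|^2\le4R^2T$. Let $\hat F(\omega)=\sum_tF(t)e^{-i\omega t}$ and $\varphi_j(\omega)=\mathbb Ee^{i\omega G_j}$. By Parseval's identity,
$$\sum_{t\in\mathbb Z}\mathbb E\|g_j(t+G_j)-g_j(t)\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi_j(\omega)|^2\;\mathbb E|e^{i\omega G_j}-1|^2\;\|\hat F(\omega)\|^2\,d\omega .$$
Put $p=2^{-j}$ and $u=|1-e^{i\omega}|^2$. From $\varphi_j=pe^{i\omega}/(1-(1-p)e^{i\omega})$ we get
$$|\varphi_j|^2=\frac{p^2}{p^2+(1-p)u},\qquad \mathbb E|e^{i\omega G_j}-1|^2=2\,\mathrm{Re}(1-\varphi_j)=\frac{(2-p)u}{p^2+(1-p)u}.$$
Since $p\le1/2$, the product of these two quantities is at most $\min\{2u/p^2,\,8p^2/u\}$. As a function of $j$, this bound is at most $4$, and it decays geometrically with ratio $1/4$ on both sides of its peak. Its sum over $j$ is therefore at most $32/3<11$. Hence
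$$\sum_{j}\sum_t\mathbb E\|g_j(t+G_j)-g_j(t)\|^2\le44R^2T,$$
and the Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Theorem 3.** The automaton stores $(j,k,s)$, which takes $\log_2(HMW)+O(1)=3\sigma+O(\log(n/\gamma))$ bits.

Renumber the rounds so that $I=[T]$, and fix $b\in B$. Later outcomes do not affect the regret on $I$, so set $z_t=z_T$ for $t>T$. Until the last step we condition on $j$ and on the values of $k$ and $s$ at the start of $I$. Put $p=2^{-j}$, and let $\tau_1<\tau_2<\cdots$ be the ticks from round 1 onward.

*Step 1: what $\mathcal A$ can see.* Let $P_k(s,s'\mid z)$ be the probability that $\mathcal A$ moves from $s$ to $s'$ in its $k$-th round when the outcome is $z$. Let $d(s\mid z)=r(b,z)-r(\pi_s,z)$. For $t\geq 1$, let $F(t)$ be the vector of all the numbers $P_k(s,s'\mid z_t)$ and $d(s\mid z_t)$. For $t\le0$, set $F(t)=F(T)$. The function $F$ does not depend on $j$. Each $P_k(s,\cdot\mid z)$ is a probability vector, so $\|F(t)\|\le R:=\sqrt{2nW}$.

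Write $g=g_j$, and let $\mu_t$ be the law of $z_{t+G_j}$. It is finitely supported. The coordinates of $g(t)$ are $P_k(s,s'\mid\mu_t)$ and $d(s\mid\mu_t)$, where both are extended linearly. Given the history up to a tick at round $t$, the outcome at the next tick has law $\mu_t$. Define
$$\Delta_i=\|g(\tau_{i+1})-g(\tau_i)\|,\qquad E_j=\sum_{t=1}^T\mathbb E\|g(t+G_j)-g(t)\|.$$
Each round is a tick independently with probability $p$, so $\mathbb E\sum_{i:\tau_i\le T}\Delta_i=pE_j$.

*Step 2: it suffices to consider ticks.* Let $X_t=1$ if $k<n$ at the start of round $t$, and let $X_t=d(s\mid z_t)$ otherwise. The expected regret against $b$ in round $t$ is at most $\mathbb EX_t$. Moreover, $X_t$ is independent of whether $t$ is a tick. The expected regret against $b$ is therefore at most
$$\frac1p\,\mathbb E\sum_{i:\tau_i\le T}X_{\tau_i}.\tag{1}$$

*Step 3: one cycle.* A tick $\tau_i$ at which the automaton resets *opens a cycle*, consisting of the ticks $\tau_{i+1},\dots,\tau_{i+M}$. Condition on the history through $\tau_i$. Put $\mu=\mu_{\tau_i}$ and $\Lambda=\Delta_i+\dots+\Delta_{i+M-1}$. Then
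$$\|g(\tau_{i+k})-g(\tau_i)\|\le\Lambda\qquad(0\le k\le M).\tag{2}$$

Let $S_k$ be the state of $\mathcal A$ after $k\le n$ ticks of the cycle. Define $\phi_n(s)=d(s\mid\mu)$ and
$$\phi_{k-1}(s)=\sum_{s'}P_k(s,s'\mid\mu)\,\phi_k(s').$$
Then $|\phi_k|\le1$. Also $\phi_0(s_0)\le\varepsilon$, because $\phi_0(s_0)$ is the error of $\mathcal A$ against $b$ on i.i.d. outcomes from $\mu$.

Given the history through $\tau_{i+k-1}$, the state $S_k$ has law $P_k(S_{k-1},\cdot\mid\mu_{\tau_{i+k-1}})$. By (2) and Cauchy–Schwarz,
$$\mathbb E\phi_k(S_k)-\mathbb E\phi_{k-1}(S_{k-1})
=\mathbb E\sum_{s'}\big[P_k(S_{k-1},s'\mid\mu_{\tau_{i+k-1}})-P_k(S_{k-1},s'\mid\mu)\big]\phi_k(s')\le\sqrt W\,\mathbb E\Lambda.$$
Summing over $k$ gives $\mathbb E\,d(S_n\mid\mu)\le\varepsilon+n\sqrt W\,\mathbb E\Lambda$. For $n<k\le M$, another use of (2) gives
$$\mathbb EX_{\tau_{i+k}}=\mathbb E\,d(S_n\mid\mu_{\tau_{i+k-1}})\le\varepsilon+(n\sqrt W+1)\,\mathbb E\Lambda.$$
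The first $n$ ticks contribute $n$, so
$$\mathbb E\sum_{k=1}^MX_{\tau_{i+k}}\le n+M\varepsilon+2Mn\sqrt W\,\mathbb E\Lambda.\tag{3}$$

*Step 4: all cycles.* We sum (3) over the cycles opened in $[T]$. This is valid because whether a cycle is opened in $[T]$ is known when it opens. We use three facts.

* The expected number of these cycles is at most $1+pT/M$.
* They miss at most $M$ ticks in $[T]$ and contain at most $M$ ticks after $T$. In both cases $|X_t|\le1$.
* They involve disjoint sets of terms $\Delta_i$. At most $M$ of these terms have $\tau_i>T$, and each is at most $2R$.

Thus (1) is at most
$$\Big(\varepsilon+\frac nM\Big)T+2Mn\sqrt W\,E_j+2^j\big(4M+4M^2n\sqrt WR\big).$$
We have $n/M\le\gamma/2$, and the last term is at most $2^HH\le4^H$. Finally, we average over $j$. By Lemma 4, the middle term averages to at most $20Mn^{3/2}WT/\sqrt H\le\gamma T/2$. ∎

**Remark 5 (Observed rewards).** If the feedback includes the reward, known results give a faster reduction with more memory. Apply the guarantee of $\mathcal A$ to the empirical distribution of the sequence. It shows that some $\pi_s$ has average reward within $\varepsilon$ of the best comparator. Now treat the $\pi_s$ as $K\le2^\sigma$ arms, drawing their actions in advance. For $T\ge K$, Xing et al. (2026, Theorem 1) obtain expected regret $\tilde O(\sqrt{KT})$ against oblivious adversaries with $\mathrm{polylog}(KT)$ bits. This yields regret $\varepsilon T+\tilde O(\sqrt{2^\sigma T})$ with $\mathrm{poly}(\sigma,\log T)$ bits. Theorem 9 shows that no such bound holds under general feedback.

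## 3 Lookahead identification and regret minimization

We now place lookahead identification between the other two tasks.

**Proposition 6.** *The following hold in every game.*

*(a) A $\sigma$-bit regret minimizer with horizon $n$ and error $\varepsilon$ gives, for each integer $H\ge1$, a lookahead identifier with horizon $n^H$, error $\varepsilon+1/H$, and $\sigma+\log_2H+O(1)$ bits.*

*(b) A $\sigma$-bit lookahead identifier or regret minimizer with horizon $n$ and error $\varepsilon$ gives a stochastic identifier with the same horizon and error, and $\sigma+O(\log 2n)$ bits.*

**Proof.** (a) For $0\le h\le H$, partition $[n^H]$ into consecutive blocks of length $n^h$. Let $V_h$ be the average of $\sup_br(b,I)$ over these blocks.

Choose $h\in[H]$, a block $I$ of length $n^h$, and $c\in[n]$, all uniformly. Split $I$ into equal consecutive parts $J_1,\dots,J_n$, and draw a uniform round $u_k$ from each $J_k$. Run the regret minimizer on rounds $u_1,\dots,u_{c-1}$, ignoring all other rounds. Output the window $J_c$ and the action $a_c$ that it would play next.

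Given $h$, we have $\mathbb E\sup_br(b,J_c)=V_{h-1}$. Given $I$, the action $a_k$ is independent of $u_k$ for each $k$, so
$$\mathbb E\,r(a_c,J_c)=\mathbb E\frac1n\sum_kr(a_k,z_{u_k})\ge\mathbb E\sup_b\frac1n\sum_kr(b,z_{u_k})-\varepsilon\ge\sup_br(b,I)-\varepsilon.$$
The error is therefore at most $\varepsilon+\frac1H\sum_h(V_{h-1}-V_h)\le\varepsilon+1/H$.

Each uniform choice of $I$, $c$ or $u_k$ can be made online, by accepting the current candidate with probability one over the number of remaining candidates. With the round number available, it suffices to store $h$ and two flags.

(b) For a lookahead identifier, freeze its state when it stops, together with $t_0$ and $w$. On i.i.d. outcomes, the outcomes after $t_0$ are fresh samples from $\mu$. Hence $r(b,\mu)-\mathbb E\,r(\hat a,\mu)=\mathbb E[r(b,J)-r(\hat a,J)]\le\varepsilon$ for each $b$. For a regret minimizer, freeze its state before a uniformly random round $c$, together with $c$, and recommend $a_c$. The claim follows from $\mathbb E\,r(a_c,\mu)=\mathbb E\,r(a_c,z_c)$. ∎

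**Corollary 7 (Equivalence in memory).** *Suppose that, in some game, one of the three tasks is solved with error $\varepsilon$ by a $\sigma$-bit learner with horizon $n$. Then each of the three is solved, at some horizon, with error $\varepsilon+3\gamma$ and $3\sigma+O(\log(n/\gamma))$ bits.*

**Proof.** Proposition 6(b) provides a stochastic identifier. Theorem 3 turns it into a regret minimizer with error $\varepsilon+2\gamma$ at any horizon of at least $4^H/\gamma$. Proposition 6(a) turns that into a lookahead identifier. ∎

This is consistent with the $\Omega(K)$ bound of Brukhim et al. (2026), which concerns only windows of length proportional to the horizon.

Starting from a lookahead identifier, we can avoid the long wait by running about $n$ copies of it. Each copy works on the rounds left over by the previous ones. The proof is deferred to Appendix A.

**Proposition 8.** *In any game, a $\sigma$-bit lookahead identifier with horizon $n$ and error $\varepsilon$ gives a learner with $O(n\kappa\log(1/\gamma))$ bits such that, for all $T$,*
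$$\mathrm{Reg}([T])\le(\varepsilon+\gamma)T+O\big(n^2\gamma^{-1}\log(1/\gamma)\big).$$

### 3.1 Lower bounds

We now show that a general conversion must use either exponential memory, as in Proposition 8, or doubly exponential time, as in Theorem 3.

**Theorem 9 (Exponential memory or doubly exponential time).** *There are finite games $\mathcal G_m$ with the following property. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $m\ge C$:*

*(i) $\mathcal G_m$ has a lookahead identifier with error $\varepsilon$, horizon at most $m^C$, and at most $C\log_2m$ bits.*

*(ii) Some learner with $m^C$ bits has $\mathrm{Reg}([T])\le\varepsilon T+m^C$ for all $T$.*

*(iii) For every $T\le2^m$, every $m$-bit learner has $\mathrm{Reg}([T])\ge(1-14/m)T$ on some sequence.*

For constant $\gamma$, the identifier in (i) has $\kappa=O(\log m)$. Part (iii) thus gives the last row of Table 1, and by Proposition 6(b) it applies to stochastic identifiers as well. Part (ii) shows that the obstacle is memory, rather than a lack of information.

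**The game.** We place a copy of the one-way index problem (see Kremer, Nisan and Ron, 1999) at every node of a tree. Let $N=m^3$. Identify the nodes of the complete binary tree of depth $m$ with bit strings of length at most $m$.

A *setting* $\theta$ assigns to each internal node $v$ a permutation $\rho_v$ of $[N]$ and a pointer $i_v\in[N]$. The *password* of $v$ is $\theta(v)=\rho_v(i_v)$. The setting also assigns a password $\theta(v)\in[N]$ to each leaf.

* **Outcomes** are pairs $(\theta,x)$, where $x\in\{0,1\}^m$ is a leaf.
* **Feedback** does not depend on the action. It consists of $x$, the password $\theta(x)$, and one item for each proper ancestor $v$ of $x$. The item is $\rho_v$ if $x$ lies below the left child of $v$, and $i_v$ otherwise.
* **Actions** are lists of at most $m$ *keys*. A key $(j,y)$ *opens* $(\theta,x)$ if the depth-$j$ ancestor of $x$ has password $y$. A list earns $1$ if one of its keys opens the outcome, and $0$ otherwise.
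* **Comparators** are the settings, which are also allowed as actions. A setting $\theta'$ earns $\mathbf 1[\theta'=\theta]$.

To read the password of a node, one needs a pointer from its right subtree and one entry of a permutation from its left subtree. This is easy if the right subtree is seen first. The adversary presents the left subtree first.

**Proof of Theorem 9(iii).** Draw $\theta$ uniformly. Let $z_t=(\theta,x_t)$, where $x_t$ is the $t$-th leaf from the left. The comparator $\theta$ earns $1$ in every round. We may assume that the learner plays only lists, since a setting never earns more than the key made from its root password.

Fix a round $t$ and a depth $j$, and let $v$ be the depth-$j$ ancestor of $x_t$. We bound the probability that the list played in round $t$ contains $(j,\theta(v))$.

Suppose first that $v$ is a leaf, or that $x_t$ lies below its left child. Then the leaf password or the pointer $i_v$, respectively, has not been shown yet. So $\theta(v)$ is uniform and independent of the history, and the probability is at most $m/N$.

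Suppose now that $x_t$ lies below the right child of $v$. Condition on the learner's coins and on the data at all nodes other than $v$. The state $s$ at the end of the left subtree is then a function of $\rho_v$ alone. From that point on, $\rho_v$ is not shown again. So the depth-$j$ passwords played in round $t$ form a set $L_s(i_v)$ of size at most $m$, determined by $s$ and $i_v$. Let
$$Q_s=\big|\{i\in[N]:\rho_v(i)\in L_s(i)\}\big|.$$
For each fixed $s$ and each $6m\le k\le N$,
$$\Pr[Q_s\ge k]\le\binom Nk\frac{m^k}{N(N-1)\cdots(N-k+1)}=\frac{m^k}{k!}\le2^{-k}.$$
There are at most $2^m$ states, so
$$\mathbb E\max_sQ_s\le6m+\sum_{k>6m}2^{m-k}\le7m.$$
The pointer $i_v$ is uniform and independent of $\rho_v$. The probability in question is thus at most $7m/N$.

Summing over the $m+1$ depths, the expected reward in round $t$ is at most $7m(m+1)/N\le14/m$. Some fixed $\theta$ therefore gives the stated regret. ∎

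**Proof sketch of (i) and (ii).** The full proofs are in Appendix A. Two rounds with the same setting reveal the password of the lowest common ancestor of their leaves. We show that a constant number of randomly chosen pairs of past rounds is enough for small regret. Storing the feedback then gives (ii).

A lookahead identifier needs only one list, so it can *guess* the relevant depths and pointers in advance and store just the entries they select. It verifies the guesses before committing, and tries again if they were wrong. A regret minimizer cannot afford the failed attempts.

**Memory for identification versus regret.** Proposition 6 shows that lookahead identification with a free window is never substantially more expensive in memory than regret minimization. Theorem 3 gives the converse in the long run, and Theorem 9 gives an exponential gap until then. Two questions remain open. We have not determined the best constants, either the factor $3$ in the memory or those in the exponents of Table 1. Also, in $\mathcal G_m$ the comparator class is smaller than the action set, and we do not know whether doubly exponential time is necessary when $B=A$.

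## A Deferred proofs

**Proof of Proposition 8.** Let $\beta=\lceil2n/\gamma\rceil$ and $L=\lceil n\ln(2/\gamma)\rceil$. The learner has $L$ layers. Each round is offered to layers $1,2,\dots$ in order, until one of them takes it. If none does, a default action is played.

A layer divides the rounds offered to it into epochs of $n$ blocks, each containing $\beta$ rounds. In each epoch it starts a fresh copy of the identifier. Until the copy stops, the layer takes one uniform round from each block and lets the copy play it. Suppose the copy outputs $(t_0,w,\hat a)$. The layer then takes each round of blocks $t_0+1,\dots,t_0+w$ independently with probability $1/w$, and plays $\hat a$ in it. Call these rounds *committed*.

The layer need not store $\hat a$, since it can redraw it from its conditional law given $t_0$, $w$ and the copy's final state. Each layer therefore uses $O(\kappa)$ bits.

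Fix $b\in B$ and a layer $\ell$. Condition on the coins and feedback of the earlier layers. This fixes the sequence offered to layer $\ell$, whose length we call $T_\ell$. Consider a complete epoch with blocks $J_1,\dots,J_n$. For the analysis, draw a uniform $u_k\in J_k$ for every $k$, including those after $t_0$. The later draws are independent of the output, so the expected regret on the committed rounds is
$$\beta\,\mathbb E\Big[\frac1w\sum_{k=t_0+1}^{t_0+w}\big(r(b,J_k)-r(\hat a,J_k)\big)\Big]
=\beta\,\mathbb E\Big[\frac1w\sum_{k=t_0+1}^{t_0+w}\big(r(b,z_{u_k})-r(\hat a,z_{u_k})\big)\Big]\le\beta\varepsilon.$$
The epoch has $\beta$ committed rounds in expectation, and the layer takes at most $n$ other rounds in it. The final incomplete epoch contributes at most $\beta+n$ to the expected regret.

Let $e_\ell=\mathbb E\lfloor T_\ell/(n\beta)\rfloor$. Each round is taken at most once, so $\beta\sum_\ell e_\ell\le T$. Also,
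$$\mathbb ET_{\ell+1}\le\mathbb ET_\ell-\beta e_\ell\le(1-1/n)\,\mathbb ET_\ell+\beta.$$
Hence the expected number of untaken rounds is at most $Te^{-L/n}+n\beta$. The total regret is at most
$$(\varepsilon+n/\beta)T+L(\beta+n)+Te^{-L/n}+n\beta,$$
which gives the claim. ∎

For the remaining proofs, write $z_t=(\theta_t,x_t)$. Given two rounds $t$ and $t'$, let $j$ be the length of the longest common prefix of $x_t$ and $x_{t'}$. If $j=m$, let $\mathrm{key}(t,t')=(m,\theta_t(x_t))$. Otherwise, at depth $j$ one round shows a permutation $\rho$ and the other shows a pointer $i$, and we let $\mathrm{key}(t,t')=(j,\rho(i))$.

This key can be computed from the feedback of the two rounds. If $\theta_t=\theta_{t'}=\theta$, it opens every outcome $(\theta,x)$ such that $x$ shares this common prefix.

**Lemma 10.** *Let $q\ge3$ be an integer with $q^2\le m$. Let $L=\lceil q^4\ln(m+2)\rceil$ and $n=q^L$. Then $\mathcal G_m$ has a regret minimizer with horizon $n$ and error $5/q$. In each round it plays the keys of at most $q^2$ pairs of earlier rounds, and these pairs are chosen independently of the outcomes.*

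**Proof.** Draw $q$ independent uniform *anchors* from $[n]$, and a uniform level $l\in[L]$. Partition $[n]$ into consecutive blocks of length $q^l$, and split each block into $q$ equal consecutive parts. In round $t$, let $J$ be the current block and $J_1$ its first part. Draw $q$ independent uniform *probes* from $J_1$. Play $\mathrm{key}(u,u')$ for every anchor $u<t$ and every probe $u'<t$.

Fix a comparator $\theta$, and let $t$ be uniform in $[n]$. It suffices to show that, with probability at least $1-5/q$, either $\theta_t\ne\theta$ or $z_t$ is opened. There are three bad events.

The first is that $\theta_t=\theta$ but no anchor before $t$ has setting $\theta$. In that case, either $t$ equals an anchor, or $t$ is the unique earliest round with setting $\theta$ among $q+1$ i.i.d. rounds. This has probability at most $q/n+1/(q+1)\le2/q$.

The second is that $t\in J_1$, which has probability $1/q$.

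For the third, condition on the anchors. We may assume that one of them has setting $\theta$, and we let $u$ be the earliest such anchor. For each round $t'$, define $Y_{t'}=-1$ if $\theta_{t'}\ne\theta$. Otherwise, let $Y_{t'}$ be the height of the lowest common ancestor of $x_{t'}$ and $x_u$. The third bad event is that $Y_t>Y_{u'}$ for every probe $u'$.

For a set $I$ of rounds, let $P_I$ be the distribution of $Y$ at a uniform round of $I$. Let $J'$ be the part of $J$ that contains $t$. The variable $Y_t$ takes at most $m+2$ values. Applying the chain rule for mutual information to the base-$q$ digits of $t-1$ gives
$$\mathbb E\,\mathrm{KL}(P_{J'}\|P_J)\le\frac{\ln(m+2)}L\le q^{-4}.$$
By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(P_{J'},P_J)\le1/(\sqrt2q^2)$. Given $J$, the part $J'$ equals $J_1$ with probability $1/q$. The triangle inequality then gives
$$\mathbb E\,\mathrm{TV}(P_{J'},P_{J_1})\le\frac{q+1}{\sqrt2q^2}\le\frac1q.$$
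A fresh sample from $P_{J_1}$ exceeds the values at all $q$ probes with probability at most $1/(q+1)$. So the third event has probability at most $2/q$.

Suppose that $\theta_t=\theta$ and that no bad event occurs. Then $u<t$, and some probe $u'<t$ has $Y_{u'}\ge Y_t\ge0$. Both $u$ and $u'$ have setting $\theta$, and $x_t$ lies below the lowest common ancestor of $x_u$ and $x_{u'}$. Hence $\mathrm{key}(u,u')$ opens $z_t$. ∎

**Proof of Theorem 9(i) and (ii).** Let $q=\lceil9/\varepsilon\rceil$ and $m\ge q^2$. In this proof, implicit constants may depend on $\varepsilon$. The horizon in Lemma 10 is then $n=m^{O(1)}$.

For (ii), restart the learner of Lemma 10 every $n$ rounds, storing all the feedback received since the last restart. This takes $m^{O(1)}$ bits, and the regret is at most $5T/q+n$.

For (i), apply the construction of Proposition 6(a) to that learner, with $H=q$. We obtain a lookahead identifier with horizon $n^q$ and error $6/q$. Its output consists of a window and the keys of at most $q^2$ pairs of earlier rounds. The window and the pairs are independent of the outcomes, so they can be drawn in advance and stored in $O(\log m)$ bits. It remains to compute the keys with little memory.

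*One attempt.* Define the *label* of a pair of rounds as $(j,i)$. Here $j$ is the length of the longest common prefix of their leaves, and $i$ is the pointer shown at depth $j$. If $j=m$, we set $i=1$.

For each pair, guess a uniform $(j,i)\in\{0,\dots,m\}\times[N]$ in advance. In each of its two rounds, store the following:

* a fingerprint of the first $j$ bits of the leaf;
* if $j<m$, the next bit of the leaf, and either $\rho(i)$ or the pointer, according to which item is shown at depth $j$;
* if $j=m$, the password of the leaf.

Assume for now that fingerprints do not collide. Then these data determine whether the guess equals the label and, if it does, the key of the pair. The attempt *succeeds* if all guesses are correct. If there are fewer than $q^2$ pairs, each missing check is replaced by a coin with success probability $1/((m+1)N)$.

The success probability is exactly $\alpha=((m+1)N)^{-q^2}$, whatever the outcomes, the window and the pairs. Conditioned on success, the output therefore has the same distribution as that of the original identifier, and its expected error is at most $6/q$.

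*Repetition.* Make up to $U=\lceil\alpha^{-1}\ln q\rceil$ independent attempts on consecutive segments of length $n^q$, and commit at the first success. All attempts fail with probability at most $1/q$. In that case, commit to an arbitrary action for one additional round. The horizon is $Un^q+1=m^{O(1)}$, and the error is at most $7/q$.

*Fingerprints.* Choose a prime between $mq^3U$ and $2mq^3U$. View a bit string as the coefficient vector of a polynomial modulo this prime. Its fingerprint is the value of the polynomial at a point drawn uniformly at the start. Two distinct strings of the same length collide with probability at most $1/(q^3U)$.

The run with exact comparisons makes at most $q^2U$ of them, and it is independent of the evaluation point. The actual run therefore differs from it with probability at most $1/q$. Errors lie in $[-1,1]$, so this adds at most $2/q$.

The total error is at most $9/q\le\varepsilon$. The identifier stores $O(q^2)$ quantities of $O(\log m)$ bits each, which proves (i). ∎
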